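# Idle Learning: Identifying Queues from Aggregate Counts of the Empty State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what one counter reveals about a finite queue. The counter records how many requests per time window find the system empty. The queue follows the Upper Triangular model of Gao et al. (2020), with Poisson arrivals at a known load, capacity $K$, and $K(K+1)/2$ unrelated service rates. For almost every such queue, the mean count at $2K-1$ loads determines the loss probability at every load, and $2K-2$ loads do not. Adding the variance, over an interval of loads, determines every service rate. The distribution of the count at any $2K$ loads also determines every rate, under an explicit condition that covers almost every queue and every birth-death queue. Order $K$ loads are necessary. When the total service rates are distinct, we classify all the exceptions. They are generated by splitting the top state and by an explicit interchange of adjacent levels.

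## 1 Introduction

*Can the requests that find a server idle tell us how it behaves when it is full?*

Gao et al. (2020) learn a Continuous Time Markov Chain (CTMC) from aggregate counts of a few low states under light loads, and then predict losses under heavy loads. Their most accurate testbed model has a free rate for every downward jump, 210 rates in all. They set aside the question of identifying these rates, since many generators share a steady state.

Their data contain more than a steady state, however. The load varies between windows while the service rates stay fixed. The counts also fluctuate, in a way that depends on excursions through the unlogged states. We show that these two features together determine the whole model, even if only the empty state is logged.

**Remark 1.** *Identification vs. estimation.* Our theorems describe what the distribution of the data determines. They give consistent estimators, but the required sample can be large. The full state need not be logged, yet it must occasionally be visited (Proposition 3).

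**Contributions.** We give a product formula that turns the idle probability into the loss probability, with the exact number of loads it requires (Theorem 1). We recover all service rates from the law of the idle count (Theorem 2), or from its first two moments (Theorem 3). Finally, for distinct total service rates, we describe every way in which recovery can fail (Theorem 4).

## 2 Preliminaries

The states are $0,\dots,K$, with unit column vectors $e_0,\dots,e_K$. The true model has $K\ge2$. Tildes denote a competing model, of capacity $\tilde K\ge1$.

**Transition rate matrix.** At load $x>0$ the generator is
$$Q=xA+L. \tag{1}$$
Here $A_{k,k+1}=1$ and $A_{kk}=-1$ for $k<K$, and all other entries of $A$ vanish. The service matrix $L$ is lower triangular, with $L_{ki}=\theta_{ki}$ for $i<k$ and $L_{kk}=-a_k$. The number $a_k=\sum_{i<k}\theta_{ki}$ is the *total service rate* of level $k$.

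We always assume $a_1,\dots,a_K>0$. We call $\theta$ a *queue* if all $\theta_{ki}\ge0$, and a *signed model* if negative entries are allowed. A queue has a unique steady state $\pi(x)$. Its *loss curve* is $x\mapsto\pi_K(x)$.

**Learning task.** Fix a window length $T>0$. For each window we observe the load $x$ and the number $y$ of jumps $0\to1$ made by the stationary chain. Thus $\mathbb E y=xT\pi_0(x)$. We want the loss curve and $\theta$.

**Idle equivalence.** Define
$$h_k(s,x)=e_k^{\mathsf T}(sI-Q)^{-1}e_0,\qquad \det(sI-Q)=sD(s,x).$$
With the convention $h_{K+1}=h_K$, the backward equations read
$$xh_1=(s+x)h_0-1, \tag{2}$$
$$x(h_{k+1}-h_k)=sh_k+\sum_{i<k}\theta_{ki}(h_k-h_i),\qquad 1\le k\le K. \tag{3}$$
Two signed models are *equivalent* if they have the same rational function $h_0$. For queues, this means that their busy periods have the same law at every load.

## 3 Related Work

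*Inverting aggregate statistics.* Kumar et al. (2015) and Gao et al. (2020) fit structured chains to steady-state frequencies. Pemmasani (2026) shows that the stationary law of the occupation vector, at a single horizon, determines a finite generator up to a finite group of reversals. That vector records every state. Our Lemma 1 is a single-horizon statement for one counter, with the rest of the chain hidden.

*Inference from one detector.* Bruderer et al. (2014) is the closest work on this side. They recover a characteristic polynomial from the long-time cumulants of one monitored transition. For $K+1$ states this gives at most $2K$ independent numbers, which they note is too few for order $K^2$ rates. Fredkin and Rice (1986) give similar limits for aggregated chains. Birth-death chains fall within these limits, and are determined by their spectral measure (Karlin and McGregor 1957). We use the load to reach $K(K+1)/2$ rates, with global uniqueness and finite windows.

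*Queueing systems.* Asanjarani, Nazarathy, and Taylor (2021) survey inference for queues. We borrow several classical ideas: expansion around zero load (Reiman and Simon 1989), similarity of minimal realizations (Ho and Kalman 1966), and Darboux transformations (Matveev and Salle 1991). Reordering rates also preserves the output of tandem queues (Weber 1979), and gives equivalent representations of acyclic phase-type laws (Cumani 1982). Our interchange acts within one queue and works at all loads simultaneously.

## 4 Learning Service Rates from Aggregate Idle Counts

We first explain why normalized frequencies cannot solve the task. We then use the mean count, and after that its fluctuations.

**Conditional frequencies are not enough.** The likelihood of Gao et al. conditions on the set $\mathbb S'$ of logged states. They give an example of non-identifiability at one load. In model (1) the problem persists across all loads.

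**Proposition 1.** *Let $K\notin\mathbb S'$. Multiplying the last row of $L$ by $c>0$ preserves $\pi(\cdot\mid\mathbb S')$ at every load. As $c$ varies, the loss probability at any given load takes every value in $(0,1)$.*

The proof is in Supplementary Material B1.

### 4.1 Solution for the Loss Curve through the Mean

The idle probability $\pi_0(x)$ is a rational function with at most $K$ complex poles, counted with multiplicity. Call the queue *reduced* if there are exactly $K$, and denote them by $\xi_1,\dots,\xi_K$.

**Theorem 1 (Loss from Idleness).** *Every birth-death queue, and almost every queue, is reduced.*

*(a) If $\theta$ is reduced, then*
$$\pi_K(x)=\prod_{j=1}^K\frac{x}{x-\xi_j}. \tag{4}$$
*Any queue of capacity at most $K$ with the same mean count at $2K-1$ distinct loads has the same loss curve.*

*(b) Let all $\theta_{ki}>0$. For any $2K-2$ loads, another queue of capacity $K$ has the same means there and a different loss curve. If $\theta$ is not reduced, this remains true with all loads observed.*

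*(c) If all $\theta_{ki}>0$ and $K\ge3$, the means at all loads determine none of $\pi_1,\dots,\pi_{K-1}$.*

The proof is in Supplementary Material B1. Equation (4) requires no knowledge of the service rates.

### 4.2 Solution for All Rates via Fluctuations

Aggregating the counter over windows of one fixed length causes no loss of identifiability.

**Lemma 1.** *Two queues give the same law of $y$ at load $x$ if and only if $h_0(\cdot,x)=\tilde h_0(\cdot,x)$. If this holds at $K+\tilde K$ distinct loads, the queues are equivalent.*

The proof is in Supplementary Material B2. The lemma gives us $h_0$ at every load, including $x=0$, where the system only drains.

**Definition 1 (Separated Queue).** Let $F_k(t)=(e^{tL})_{k0}$ be the probability that a backlog of $k$ requests is cleared by time $t$ when nothing arrives. The queue is *separated* if $F_0,\dots,F_K$ are linearly independent. Equivalently, $\det[e_0,Le_0,\dots,L^Ke_0]\ne0$.

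In a birth-death queue, $F_k$ vanishes to order exactly $k$ at $t=0$. Such queues are therefore separated. The determinant is then a nonzero polynomial in $\theta$, so almost every queue is separated.

**Definition 2 (Padding).** A model $\tilde\theta$ with $\tilde K\ge K$ is a *padding* of $\theta$ if it has the same service rates in rows $1,\dots,K$, and $\tilde\theta_{ki}=\theta_{Ki}$ whenever $i<K<k$.

Merging the states $K,\dots,\tilde K$ of a padding gives back $\theta$, so the two are equivalent.

**Theorem 2 (One Counter Identifies the Queue).**

*(a) Let $\theta$ be separated. Any queue of capacity at most $K$ with the same law of $y$ at $2K$ distinct loads equals $\theta$.*

*(b) Let $\theta$ be separated. The queues of any capacity that are equivalent to $\theta$ are exactly its paddings.*

*(c) Fix $\ell<(K+1)/4$ loads. Almost every queue shares its laws of $y$ at these loads with a continuum of queues of capacity $K$.*

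The proof is in Supplementary Material B3. It recovers $\theta$ from $h_0$ one row at a time, by linear algebra. The loads may be arbitrarily light.

If a whole interval of loads is available, two moments can replace the law.

**Theorem 3 (Mean and Variance Suffice).** *Let $\theta$ be separated and reduced, with $\theta_{K0}\ne\theta_{K-1,0}$. Almost every queue satisfies these conditions. Any queue of capacity at most $K$ with the same mean and variance of $y$ on an open interval of loads equals $\theta$.*

The proof is in Supplementary Material B4. The mean is a rational function of the load, with $2K-1$ free coefficients. The variance is transcendental, and contains one exponential for each nonzero eigenvalue of $Q$.

### 4.3 Solution of the Exceptional Cases via Interchanges

Suppose now that $a_1,\dots,a_K$ are distinct. Let $\nu_k$ and $u_k$ be the left and right eigenvectors of $L$ for $-a_k$, scaled so that their $k$-th entries equal 1. Then $\nu_k$ is supported on $0,\dots,k$ and $u_k$ on $k,\dots,K$.

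Call level $k$ *silent* if $\nu_k^{\mathsf T}e_0=0$. Diagonalizing $L$ shows that a queue is separated exactly when no level is silent.

**Proposition 2 (Interchange).** *Let level $k<K$ be silent, and put*
$$N=(a_{k+1}-a_k)\,u_{k+1}\nu_k^{\mathsf T},\qquad \tilde L=L+NA-AN. \tag{5}$$
*Then $\tilde L$ is an equivalent signed model with the same polynomial $D$. Its total service rates are those of $L$ with $a_k$ and $a_{k+1}$ exchanged. Repeating the interchange at level $k$ returns $L$.*

Supplementary Material A1 gives an example in which both models are queues.

Near $x=0$ the eigenvalues $\lambda_k(x)$ of $Q$ are simple and analytic, with $\lambda_k(0)=-a_k$. Write
$$h_0(s,x)=\sum_{k=0}^K\frac{c_k(x)}{s-\lambda_k(x)}. \tag{6}$$
The *depth* $d_k$ of the rate $a_k$ is the order of vanishing of $c_k$ at $x=0$. It is infinite if $c_k\equiv0$.

**Theorem 4 (All Ambiguities).** *Let $\theta$ have distinct total service rates. Then $d_k\ge k$, with strict inequality exactly when level $k$ is silent.*

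*(a) Suppose all depths are finite. The equivalent signed models of capacity at most $K$ are exactly those reached from $\theta$ by interchanges. There is one for each reordering of $a_1,\dots,a_K$ that places every $a_k$ at a level at most $d_k$. Their number is*
$$\prod_{j=1}^K\big(\#\{k: d_k\ge j\}-K+j\big).$$
*Those that are queues all have the same loss curve.*

*(b) Suppose some depth is infinite. Then interchanges turn $\theta$ into a padding of a smaller signed model. If all $\theta_{ki}>0$, there is a continuum of equivalent queues of capacity $K$ with different loss curves.*

Both proofs are in Supplementary Material B5. In case (a), the signed model is unique exactly when no level below $K$ is silent.

## 5 Results

We now apply the theorems to the models of Gao et al. All statements here are exact, and we report no experiments.

**Upper Triangular model.** Table 1 specializes the results to 210 rates.

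| Data | Loads | What is determined |
|---|---|---|
| Conditional frequencies of states below $K$ | all | not the loss at any load |
| Mean of $y$ | any 39, and no fewer | the loss curve |
| Mean and variance of $y$ | any interval | all 210 rates |
| Law of $y$ | any 40; at least 6 needed | all 210 rates |

*Table 1: Identification of almost every queue of known capacity $K=20$.*

**Synthetic models.** Their M/M/1/$K$ and M/M/$m$/$m+r$ queues are birth-death queues, hence separated.

Their M/M/Multiple/$K$ queue jumps down by one, two or three levels, when possible, at rates 15, 10 and 5. The drain-time transforms $\phi_k=sh_k(s,0)$ satisfy
$$\phi_0=1,\qquad \phi_1=\frac{15}{s+15},\qquad \phi_2=\frac{15\phi_1+10}{s+25},$$
$$\phi_k=\frac{15\phi_{k-1}+10\phi_{k-2}+5\phi_{k-3}}{s+30}\qquad(k\ge3).$$
The numerator of $\phi_2$ equals $-12.5$ at $s=-25$. That of $\phi_3$ equals $10$ at $s=-30$. Hence $\phi_k$ has a pole of order $k-2$ at $-30$ for $k\ge3$. Each transform thus has a pole, or a pole order, absent from the earlier ones, and this queue is separated too.

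So the idle counter singles out each of these queues among all Upper Triangular models of its capacity. Its parametric form need not be known.

**Sample size.** Observe $M$ independent windows at each of $2K$ distinct loads $x_j$, giving empirical laws $\hat P_j$. Let $\hat\theta$ minimize
$$\sum_{j}\sum_{n\ge0}2^{-n}\big(\hat P_j(n)-P_\vartheta(y=n\mid x_j)\big)^2$$
over $\vartheta$ in a compact set of queues of capacity $K$ containing $\theta$.

**Proposition 3.** *(a) If $\theta$ is separated, then $\hat\theta\to\theta$ almost surely. For almost every $\theta$, the error is $O_P(M^{-1/2})$.*

*(b) Doubling the last row of $L$ halves the odds of a loss at every load. It changes the law of one window at load $x$ by at most $(1+a_KT)\pi_K(x)$ in total variation.*

The proof is in Supplementary Material B6.

## 6 Conclusions

One aggregate counter identifies almost every Upper Triangular queue. Its mean gives the loss curve, and its fluctuations give the rates. Conditioning on the logged states discards the information needed for either.

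We have not found the sharp number of loads between $(K+1)/4$ and $2K$. We have also not classified the queues that are non-separated and have repeated total service rates.

## Supplementary Material

### A1: Two Queues with the Same Idle Counts

Take
$$L=\begin{bmatrix}0&0&0&0\\1&-1&0&0\\1&1&-2&0\\0&0&3&-3\end{bmatrix},\qquad
\tilde L=\begin{bmatrix}0&0&0&0\\1&-1&0&0\\1&2&-3&0\\0&1&1&-2\end{bmatrix}.$$
Here $\nu_2=e_2-e_1$, so level 2 is silent. Equation (5) with $u_3=e_3$ gives $\tilde L$. The two queues therefore have the same law of $y$ for every load and window length. At $x=1$ their steady states are $(9,6,3,1)/19$ and $(9,7,2,1)/19$.

### B1: Proofs of Proposition 1 and Theorem 1

Put $z=1/x$, $w_i=\pi_i/\pi_K$ and $\tau_{ki}=\sum_{j\le i}\theta_{kj}$. Balancing the flow between $\{0,\dots,i\}$ and its complement gives
$$w_K=1,\qquad w_i=z\sum_{k>i}\tau_{ki}w_k\quad(i<K). \tag{7}$$
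Multiplying the last row of $L$ by $c$ multiplies $w_0,\dots,w_{K-1}$ by $c$. This proves Proposition 1.

Since $\tau_{i+1,i}=a_{i+1}>0$, each $w_i$ with $i<K$ is a polynomial in $z$ of degree $K-i$ that vanishes at 0. Conversely, take any real polynomials with these properties. Expanding $w_i/z$ in the basis $w_{i+1},\dots,w_K$ recovers $\tau$, and hence $\theta$, continuously. So when all $\theta_{ki}>0$, every small perturbation of these polynomials comes from a queue.

Define
$$W=w_0/z,\qquad B=\sum_{i\ge1}w_i,\qquad Z=B+zW.$$
Both $W$ and $B$ have degree $K-1$, and $B(0)=Z(0)=1$. We have
$$\pi_0=\frac{zW}{Z},\qquad \pi_K=\frac1Z,\qquad \frac{1-\pi_0}{x\pi_0}=\frac BW.$$
Thus $\theta$ is reduced exactly when $B$ and $W$ are coprime. For a birth-death queue $W$ is a monomial, so this holds. Their resultant is therefore a nonzero polynomial in $\theta$, and almost every queue is reduced.

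*(a)* For a reduced queue, $Z=\prod_j(1-\xi_jz)$, which gives (4). If the means agree at $2K-1$ loads, the polynomial $B\tilde W-\tilde BW$ of degree at most $2K-2$ vanishes. Coprimality gives $B\mid\tilde B$. Degrees and constant terms force $\tilde B=B$. Hence $\tilde W=W$ and $\tilde Z=Z$.

*(b)* Consider pairs $(\dot B,\dot W)$ of degree at most $K-1$ with $\dot B(0)=0$. They form a space of dimension $2K-1$. Small pairs are realized by adding $\dot B$ to $w_1$ and $z\dot W$ to $w_0$.

The mean at a given load is preserved exactly when $\dot BW=B\dot W$ there. With $2K-2$ loads, these linear conditions have a nonzero solution. If it preserved $Z$, then $\dot B=-z\dot W$. In that case $\dot W$ would have degree at most $K-2$, and $Z\dot W$ would vanish at all $2K-2$ loads. Since $Z>0$ there, the solution would be zero. So the loss curve changes.

If $\theta$ is not reduced, $B$ and $W$ have a common nonconstant real factor $q$ with $q(0)=1$. Replacing it by $q+\varepsilon z$ in both preserves $B/W$ and changes $Z$.

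*(c)* For distinct $i,j\in\{1,\dots,K-1\}$, add $\varepsilon z$ to $w_i$ and subtract it from $w_j$. ∎

We record one more identity. The only spanning tree directed towards $K$ is the upward path, of weight $x^K$. The Markov chain tree theorem therefore gives
$$\pi_K(x)=x^K/D(0,x). \tag{8}$$

### B2: Proof of Lemma 1

We use a classical fact of Liouville type and include its proof.

**Lemma 2.** *Let $f_i,r_i$ be algebraic functions on a disc, with $f_i-f_j$ nonconstant for $i\ne j$. If the finite sum $\sum_ir_ie^{f_i}$ vanishes identically, then every $r_i\equiv0$.*

*Proof.* Take a shortest nontrivial relation and divide by its first term. After renaming, it reads $1+\sum_{i\ge2}r_ie^{f_i}=0$, with each $f_i$ nonconstant. Differentiating gives a shorter relation, so $df_2=-dr_2/r_2$. On a compact Riemann surface carrying both functions, $df_2$ has a pole of order at least two. But $dr_2/r_2$ has only simple poles. ∎

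*One load.* Fix $x$, and put $g=xh_1$ and $\rho=x\pi_0$. By (2), $g$ and $h_0$ determine each other. The function $g$ is rational in $s$ and vanishes at infinity. It has a simple pole at 0 with residue $\rho$. Its other poles have negative real part.

Weighting each jump $0\to1$ by $1-v$ gives the entire function
$$\mathbb E(1-v)^y=\pi^{\mathsf T}\exp\!\big(T(Q-vx\,e_0e_1^{\mathsf T})\big)\mathbf 1.$$
By the Sherman–Morrison formula, with $\pi^{\mathsf T}Q=0$ and $Q\mathbf 1=0$, its Laplace transform in $T$ is
$$\frac1s-\frac{\rho v}{s^2\,(1+vg(s))}. \tag{9}$$
So $g$ determines the law of $y$.

For the converse, choose a disc of nonzero values of $v$ on which the solutions $s_j(v)$ of $g(s)=-1/v$ are simple and holomorphic, and likewise for $\tilde g$. These solutions are algebraic and nonconstant. No two solutions for $g$ differ by a constant, since $g$ would then be periodic.

The singularity of (9) at $s=0$ cancels. Inverting the transform by residues gives
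$$\mathbb E(1-v)^y=-\rho\sum_j\frac{e^{Ts_j(v)}}{s_j(v)^2\,g'(s_j(v))}.$$
Every coefficient is nonzero. If the two laws agree, Lemma 2 gives $\tilde s_l=s_1+\beta$ for some $l$ and some constant $\beta$. Then $\tilde g(s+\beta)=g(s)$ identically. Each of $g$ and $\tilde g$ has 0 as its unique rightmost pole, so $\beta=0$.

*Several loads.* Expanding $h_0$ at $s=\infty$ gives the moments $\mu_n(x)=e_0^{\mathsf T}Q^ne_0$. For $n\ge1$, $\mu_n$ is a polynomial with constant term 0 and leading term $(-x)^n$. Agreement at $n-1$ positive loads therefore forces $\mu_n\equiv\tilde\mu_n$.

With $K+\tilde K$ loads, this covers $0\le n\le K+\tilde K+1$. By Cayley–Hamilton, $\mu_n-\tilde\mu_n$ satisfies a monic linear recurrence of order $K+\tilde K+2$. Hence it vanishes for all $n$. ∎

### B3: Proof of Theorem 2

*(b)* Let $\tilde\theta$ be equivalent to $\theta$. We show by induction that $\tilde h_k=h_{\min(k,K)}$ for $0\le k\le\tilde K+1$. Equivalence and (2) give the cases $k=0,1$.

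Assume the claim up to $k$, where $1\le k\le\tilde K$, and put $\kappa=\min(k,K)$. Evaluate (3) at $x=0$, using row $\kappa$ of $\theta$ and row $k$ of $\tilde\theta$. In the latter, the terms with $i\ge\kappa$ vanish by the induction hypothesis. Subtracting gives
$$\sum_{i<\kappa}(\tilde\theta_{ki}-\theta_{\kappa i})\big(h_\kappa(s,0)-h_i(s,0)\big)=0.$$
The functions $h_i(s,0)$ are the Laplace transforms of the $F_i$, so they are linearly independent. Hence $\tilde\theta_{ki}=\theta_{\kappa i}$ for $i<\kappa$. The two right sides of (3) now agree for all $x$, which gives the claim for $k+1$.

If $\tilde K<K$, the convention $\tilde h_{\tilde K+1}=\tilde h_{\tilde K}$ yields $h_{\tilde K+1}=h_{\tilde K}$, contradicting separation. So $\tilde K\ge K$, and the equalities between rates say that $\tilde\theta$ is a padding.

*(a)* Combine Lemma 1 with (b).

*(c)* At one load, $sh_0$ is a ratio of two monic polynomials of degree $K$ in $s$, with coefficients polynomial in $\theta$. The laws at $\ell$ loads therefore factor through a polynomial map from $\mathbb R^{K(K+1)/2}$ to $\mathbb R^{2K\ell}$. Its rank is locally constant outside a proper algebraic set. When $2K\ell<K(K+1)/2$, the constant rank theorem gives fibers of positive dimension there. ∎

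### B4: Proof of Theorem 3

*A Hankel identity.* Let $O$ have rows $e_0^{\mathsf T}Q^n$ and let $C$ have columns $Q^ne_0$, for $0\le n\le K$. Then $OC=(\mu_{i+j})$, and $O$ is lower triangular with diagonal $1,x,\dots,x^K$. Wherever the eigenvalues are simple, $h_0$ has the form (6), and
$$\det(OC)=\prod_kc_k\prod_{i<j}(\lambda_i-\lambda_j)^2. \tag{10}$$
Separation says that $\det C\neq0$ at $x=0$. So no residue $c_k$ vanishes identically.

*The polynomial $D$ is irreducible.* The vectors $\delta_i=e_i-e_{i-1}$, for $1\le i\le K$, form a basis of the zero-sum vectors. With $\delta_{K+1}=0$,
$$\delta_i^{\mathsf T}A=\delta_{i+1}^{\mathsf T}-\delta_i^{\mathsf T}. \tag{11}$$
Restricting $Q$ to zero-sum row vectors gives
$$D=\det\big((s+x)I-xJ-\Lambda\big).$$
Here $J$ is the $K\times K$ upper shift, and $\Lambda$ is lower triangular with $\Lambda_{K1}=\theta_{K-1,0}-\theta_{K0}$.

The top homogeneous part of $D$ is $(s+x)^K$. The coefficient of $x^{K-1}$ in $D(-x,x)$ is $\pm\Lambda_{K1}\ne0$. If $D$ were a product of two nonconstant factors, the top part of each would be a multiple of a power of $s+x$. Each would then lose a degree on the line $s=-x$. This would leave degree at most $K-2$, a contradiction.

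*Matching the spectra.* Work in a small disc around a load in the interval, avoiding branch points and collisions of distinct roots for both models. The roots $\lambda_1,\dots,\lambda_K$ of $D$ are simple and nonconstant. If two differed by a constant $\beta$, irreducibility would give $D(s+\beta,x)=D(s,x)$, and hence $\beta=0$.

The mean and variance determine $\psi(x)=\mathbb E\binom y2/\rho$. The coefficient of $v^2$ in (9) shows that $\psi$ is the inverse Laplace transform of $g/s^2$ at $T$. By (2),
$$\psi=r_0+\sum_{k=1}^K\frac{(\lambda_k+x)\,c_k}{\lambda_k^2}\,e^{T\lambda_k},$$
where $r_0$ is rational in $x$. Since $D(-x,x)\not\equiv0$, no $\lambda_k$ equals $-x$ identically. So every coefficient in the sum is nonzero.

The competitor has an expansion with algebraic coefficients over the distinct roots of $\tilde D$. By Lemma 2, one of these roots equals $\lambda_1-\beta$ for a constant $\beta$. Irreducibility and $\tilde K\le K$ then give $\tilde D(s,x)=D(s+\beta,x)$.

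Theorem 1(a) and (8) give $\tilde D(0,x)=D(0,x)$. Comparing coefficients of $x^{K-1}$ yields $K\beta=0$. Thus $\tilde D=D$.

A second use of Lemma 2 gives $\tilde c_k=c_k$ for $k\ge1$. The mean gives $\tilde c_0=c_0=\pi_0$. So the queues are equivalent, and Theorem 2(b) finishes the proof. ∎

### B5: Proofs of Proposition 2 and Theorem 4

*Proof of Proposition 2.* The supports and normalizations of the eigenvectors give $\nu_k^{\mathsf T}u_{k+1}=0$ and $\nu_k^{\mathsf T}Au_{k+1}=1$. Hence
$$N^2=0,\qquad NAN=(a_{k+1}-a_k)N,\qquad NL=-a_kN,\qquad LN=-a_{k+1}N.$$
It follows that $\tilde LN=-a_kN$ and $N\tilde L=-a_{k+1}N$. Comparing powers of $z$ now verifies
$$(I+zN)(A+zL)=(A+z\tilde L)(I+zN).$$
We have $e_0^{\mathsf T}N=0$, and silence gives $Ne_0=0$. This similarity therefore preserves both $h_0$ and $D$.

The matrix $NA$ is supported in rows $\ge k+1$ and columns $\le k+1$. The matrix $AN$ is supported in rows $\ge k$ and columns $\le k$. So $\tilde L$ is lower triangular, and its diagonal entries $k$ and $k+1$ are exchanged. Its rows sum to zero because $A\mathbf1=N\mathbf1=0$.

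Finally, the formulas for $\tilde LN$ and $N\tilde L$ show that $\tilde u_{k+1}=u_{k+1}$ and $\tilde\nu_k=\nu_k$. A second interchange thus uses $-N$ and returns $L$. ∎

*Proof of Theorem 4.* Steps 2 and 3 prove (a), and Steps 4 and 5 prove (b).

**Step 1: depths.** Continue the eigenvectors analytically to eigenvectors $u_k(x),\nu_k(x)$ of $Q$, keeping their $k$-th entries equal to 1. Then
$$c_k=\frac{(e_0^{\mathsf T}u_k(x))\,(\nu_k(x)^{\mathsf T}e_0)}{\nu_k(x)^{\mathsf T}u_k(x)},$$
and the denominator equals 1 at $x=0$.

Let $Q_{<k}$ be the block of $Q$ on the states below $k$. Cramer's rule, applied to the first $k$ rows of the eigenvector equation, gives
$$e_0^{\mathsf T}u_k(x)=x^k/\det(\lambda_kI-Q_{<k}).$$
At $x=0$ this determinant equals $\prod_{i<k}(a_i-a_k)\ne0$, where $a_0=0$. So $d_k-k$ is the order of vanishing of $\nu_k(x)^{\mathsf T}e_0$. This proves the first assertion.

**Step 2: at most one model per ordering.** Suppose all depths are finite. By (10), the Hankel matrix $OC$ is invertible over $\mathbb R(x)$. For an equivalent model the same matrix has rank at most $\tilde K+1$. Hence $\tilde K\le K$ forces $\tilde K=K$.

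Put $S=\tilde O^{-1}O$. Equality of moments gives $SC=\tilde C$ and $SQC=\tilde Q\tilde C$. Therefore
$$S\,(A+zL)=(A+z\tilde L)\,S. \tag{12}$$
In particular $\tilde D=D$, so loss curves agree by (8). At $x=0$ we see that the total service rates are a reordering of $a_1,\dots,a_K$. Each rate keeps its depth, which is read from $h_0$. By Step 1, each rate sits at a level no greater than its depth. Call such an ordering *admissible*.

Divide row $n$ of $O$ and of $\tilde O$ by $x^n$, which leaves $S$ unchanged. Both become lower unitriangular polynomial matrices in $z$, and they agree at $z=0$. So $S$ is lower unitriangular and polynomial in $z$, with $S(0)=I$.

If $\tilde L\ne L$, then $S$ is nonconstant. Its leading coefficient $R$ is nonzero and strictly lower triangular, and (12) gives $RL=\tilde LR$. Choose $R_{ij}\ne0$ with $i-j$ minimal. The $(i,j)$ entry of this equation gives $a_j=\tilde a_i$. Since $i>j$, the two orderings differ. The same argument applies to any two models in the class.

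**Step 3: every admissible ordering occurs.** Fix an ordering by nondecreasing depth. Swapping an adjacent pair that is inverted relative to it preserves admissibility, because the rate moving up has depth at least that of the rate it replaces. Hence any two admissible orderings are joined by adjacent swaps through admissible orderings.

In each such swap, the rate moving from level $k$ to $k+1$ has depth at least $k+1$. Level $k$ is then silent, and Proposition 2 performs the swap. To count the orderings, fill the levels $K,K-1,\dots,1$ in turn. This proves (a).

**Step 4: infinite depths give a padding.** A rate of infinite depth is silent at every level. Use interchanges to move all such rates to the top levels $m+1,\dots,K$. We have $m\ge1$, since $\nu_1=e_1-e_0$. We work with the resulting model.

Let $V(x)$ be the left kernel of $C$ at generic $x$. For small $x\neq0$ it is spanned by $\nu_{m+1}(x)^{\mathsf T},\dots,\nu_K(x)^{\mathsf T}$, so it has dimension $K-m$. As a rational map into a Grassmannian, $V$ extends holomorphically to the Riemann sphere. By Cayley–Hamilton and continuity, $V(x)$ is invariant under $Q$, and $V(\infty)$ under $A$.

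We claim that no $V(x)$ contains a nonzero vector supported on $0,\dots,m$. At $x=0$ this follows from the triangular form of the $\nu_k$. At any other point, including infinity, such a vector has its last nonzero entry at some $j\le m$. Repeated multiplication by $Q$, or by $A$, moves that entry through $j,\dots,K$. This produces more than $K-m$ independent vectors in $V(x)$, which is impossible.

So $V$ takes values in one affine chart of the Grassmannian. By Liouville's theorem it is constant. It is therefore invariant under both $A$ and $L$. It consists of zero-sum vectors, because $\nu_k^{\mathsf T}\mathbf 1=0$ for $k\ge1$.

By (11), $A$ acts on the zero-sum vectors as a single Jordan block. Hence $V$ is spanned by $\delta_{m+1}^{\mathsf T},\dots,\delta_K^{\mathsf T}$. Invariance under $L$ now says that $\theta_{ki}=\theta_{mi}$ for $i<m\le k$. The model is thus a padding of one with capacity $m$.

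**Step 5: a continuum of loss curves.** In the padded model, add a small $\varepsilon$ to the rate from $K$ to $K-1$. Both states lie in the merged block, so $h_0$ and all depths are unchanged.

Now undo the interchanges of Step 4 in reverse order. Each is permitted, since it returns to an admissible ordering. The outcome is continuous in $\varepsilon$ and equals $\theta$ at $\varepsilon=0$. If all $\theta_{ki}>0$, it is a queue for small $\varepsilon$. Its value of $D(0,0)=\prod_{k\ge1}a_k$ is strictly increasing in $\varepsilon$. By (8), the loss curves differ. ∎

### B6: Proof of Proposition 3

*(a)* Use the weighted Euclidean norm in the definition of $\hat\theta$. The model laws are continuous in this norm. The distance between the laws of $\hat\theta$ and $\theta$ is at most twice the empirical error. That error tends to zero almost surely and is $O_P(M^{-1/2})$. Compactness and Theorem 2(a) give consistency.

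The functions $\vartheta\mapsto P_\vartheta(y=n\mid x_j)$ are real analytic on the positive orthant. Let $r$ be the largest rank attained by their differentials. It is attained on an open set, and hence at a separated queue. Near that point, all of them are functions of $r$ of them.

If $r<K(K+1)/2$, this contradicts Theorem 2(a). So some Jacobian minor of full size is not identically zero, and is therefore nonzero almost everywhere. At those points the inverse function theorem gives the rate.

*(b)* Equation (7) gives the claim about the odds, and also $\tilde\pi_i\ge\pi_i$ for $i<K$. We can therefore couple the two stationary chains so that they agree unless the original chain visits $K$. The probability of such a visit within the window is at most
$$\pi_K+Tx\pi_{K-1}=(1+a_KT)\pi_K.\qquad\blacksquare$$
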